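# The Regret of Dynamic Model Synchronization under Bregman Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic model synchronization lets distributed online learners skip averaging while the variance of their models is below a threshold $\Delta$. For Euclidean updates, Kamp et al. proved that the squared regret against static averaging is $O(\Delta)$ per synchronization period, and they suggested extending the approach to the KL-divergence. We ask which Bregman divergences admit such a guarantee. For passive aggressive learners whose models stay in a compact region, we determine the order of the worst-case regret for every analytic Legendre potential with positive definite Hessian in dimension at least two. Exactly four orders occur, and the shape of the potential's graph decides between them. The regret per period is $\Theta(\Delta)$ for quadratic potentials and ellipsoids, $\Theta(\sqrt\Delta)$ for tilted paraboloids, $\Theta(1)$ for hyperboloids, and unbounded otherwise. Thus the Euclidean guarantee extends to exactly one further family, and it fails for the KL-divergence at every positive threshold.

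## 1 Introduction

We study systems of online learners that process separate data streams and occasionally average their models. Static averaging does so every $b$ rounds. The dynamic protocol of Kamp et al. [2014a] communicates only to keep the variance of the models below a threshold $\Delta$. Its justification is a comparison theorem: on every input sequence, the mean squared difference between the losses of the two protocols is $O(\Delta/b)$, whatever the number of learners and the time horizon. The errors caused by omitted synchronizations therefore do not compound. In their conclusion, the authors suggest that the approach applies to other distances, in particular the KL-divergence, and they name distributed monitoring as the obstacle. We ask a question that comes before monitoring: *for which divergences is the comparison theorem true?*

Subsequent work added communication bounds [Kamp et al., 2014b], kernel models [Kamp et al., 2016], and neural networks [Kamp et al., 2018, Theologitis et al., 2025]. All of it measures variance in a Hilbert norm. For a single learner, non-Euclidean updates are known to be less stable than Euclidean ones. Asi et al. [2021] show that a mirror descent step can be expansive. Vansover-Hager et al. [2026] obtain exponential sensitivity to initialization, both for a specially constructed potential and for the entropy at points with small coordinates. These results do not address averaging, which turns out to separate potentials that are all stable for a single learner.

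In this work we answer the question for Bregman passive aggressive updates. The answer depends on the graph of the potential $\psi$ that generates the divergence.

| Graph of $\psi$ lies on | Example | Squared regret per period |
|---|---|---|
| an upright paraboloid | $\lVert w\rVert^2$ | $\Theta(\Delta)$ |
| an ellipsoid | $-\sqrt{1-\lVert w\rVert^2}$ | $\Theta(\Delta)$ |
| a tilted paraboloid | $-\sqrt{w_1-w_2^2-\dots-w_n^2}$ | $\Theta(\sqrt\Delta)$ |
| a hyperboloid | $\sqrt{1+\lVert w\rVert^2}$ | $\Theta(1)$ |
| no quadric | negative entropy | $\infty$ |

The upper bound in the first row is that of Kamp et al. [2014a]. Our lemmas about a single learner are auxiliary and draw on the classical geometry of quadrics. The contribution is the analysis of synchronization. In the metric that makes the updates stable, averaging weights the learners unequally, and the input can give the largest weight to the learner with the largest error. On an ellipsoid, averaging also contracts, which compensates for this effect (Sec. 3). On a tilted paraboloid the contraction vanishes in one direction, and on a hyperboloid it becomes an expansion (Sec. 4).

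## 2 Preliminaries

In this section we define the update rules, the protocols, and the potentials that appear in the classification.

### 2.1 Bregman Passive Aggressive Updates

Throughout, $n\ge2$, and the **potential** $\psi$ is a convex function of Legendre type on $\mathbb R^n$. On the interior $\Omega$ of its domain, we assume that it is real analytic with positive definite Hessian $g_w$. Vector subscripts on functions denote directional derivatives, so $\psi_{vv}(w)=g_w(v,v)$. The **Bregman divergence** is
$$B(w',w)=\psi(w')-\psi(w)-\langle\nabla\psi(w),w'-w\rangle .$$
Let $w\in\Omega$ and let $\Gamma$ be a closed convex set that meets $\Omega$. Then $B(\cdot,w)$ has a unique minimizer $P_\Gamma(w)$ on $\Gamma$. It is the unique $w'\in\Gamma\cap\Omega$ with
$$\langle\nabla\psi(w')-\nabla\psi(w),u-w'\rangle\ge0\quad\text{for all }u\in\Gamma \tag{1}$$
[Bauschke and Borwein, 1997, Sec. 3].

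A **training example** consists of a vector $x$ with $\|x\|\le1$ and a closed interval $I$ such that $\Gamma=\{w:\langle w,x\rangle\in I\}$ meets $\Omega$. Its **loss** is $f(w)=\operatorname{dist}(\langle w,x\rangle,I)$, and the **update** is $\varphi(w)=P_\Gamma(w)$. Up to scaling, this covers the hinge loss and the $\epsilon$-insensitive loss. For $\psi=\|\cdot\|^2$ it is the passive aggressive rule of Crammer et al. [2006].

Our lower bounds use only regression examples $I=\{y\}$. Then $\Gamma$ is a hyperplane, except for the **idle** example $x=0$, $y=0$. We use three facts about hyperplanes.

- **(P1)** $P_\Gamma(w)$ is the unique $w'\in\Gamma\cap\Omega$ for which $\nabla\psi(w')-\nabla\psi(w)$ is normal to $\Gamma$. Hence $P_\Gamma$ is smooth, and $\psi_v\circ P_\Gamma=\psi_v$ for every $v$ parallel to $\Gamma$.
- **(P2)** For $w\ne w'$, projecting on the hyperplane through $w'$ with normal $\nabla\psi(w')-\nabla\psi(w)$ sends $w$ to $w'$. We call this projection the **move** from $w$ to $w'$. For $w=w'$ the move is idle.
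- **(P3)** Fix $p\in\Omega$. If $w$ and $\Gamma$ are within distance $\varepsilon$ of $p$, then $P_\Gamma(w)$ differs from the $g_p$-orthogonal projection of $w$ on $\Gamma$ by $O(\varepsilon^2)$, uniformly in $w$ and $\Gamma$.

The first two follow from (1) and the implicit function theorem. For the third, minimality gives $B(P_\Gamma(w),w)=O(\varepsilon^2)$, so $P_\Gamma(w)-w=O(\varepsilon)$. Now expand $\nabla\psi$ at $p$ in (P1).

### 2.2 Static and Partial Averaging

There are $k$ learners with a common initial model, and $\operatorname{avg}$ denotes the mean over learners $l\in[k]$. In each round, every learner receives an example, incurs its loss, and updates. Synchronization takes place after each **period** of $b$ rounds. The **variance** of a configuration $W=(w_1,\dots,w_k)$ with mean $\bar w$ is $\delta(W)=\operatorname{avg}B(w_l,\bar w)$. A configuration of equal models is a **consensus**.

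**Static averaging** replaces all models by their mean. Following Kamp et al. [2014a], a **partial averaging operator** replaces $W$ by any configuration with the same mean and with variance at most $\Delta$. Their local conditions remain valid here: by the identity $\operatorname{avg}B(w_l,r)=\delta(W)+B(\bar w,r)$ [Banerjee et al., 2005], the conditions $B(w_l,r)\le\Delta$ imply $\delta(W)\le\Delta$.

Let $r$ be the mean at the last full averaging, or the initial model if there has been none. We call a partial averaging operator **lazy** if it only ever replaces a subset of the models by their mean, and does nothing while all local conditions hold. Algorithm 2 of Kamp et al. [2014a] with these conditions is lazy. So is averaging all models exactly when $\delta(W)>\Delta$. A lazy operator leaves a consensus unchanged, and for $k=2$ it averages both models whenever $\delta(W)>\Delta$.

Let $d_{t,l}$ and $s_{t,l}$ be the models under partial and static averaging on the same input. We call them the dynamic and the static models. The **squared regret** is
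$$R=\frac1T\sum_{t=1}^T\operatorname{avg}\big(f_{t,l}(d_{t,l})-f_{t,l}(s_{t,l})\big)^2 .$$

**Definition 1** *Let $K\subset\Omega$ be compact and convex with non-empty interior $U$. The **regret per period** $\mathcal R_K(\Delta)$ is the supremum of $bR$ over all $k,b,T$, initial models, input sequences, and partial averaging operators for which all models of both protocols, before and after synchronization, lie in $K$.*

For $\psi=\|\cdot\|^2$, Thm. 5 of Kamp et al. [2014a] gives $\mathcal R_K(\Delta)\le\Delta$. Below, $c$ and $C$ denote positive constants that depend only on $\psi$ and $K$ and may change from line to line.

### 2.3 Quadric Potentials

Let $X(w)=(w,\psi(w))$ parametrize the graph, and let $e_0=(0,1)\in\mathbb R^n\times\mathbb R$ be the vertical direction. Then $X_v=(v,\psi_v)$ and $X_{uv}=\psi_{uv}e_0$.

We call $\psi$ a **quadric potential** if $Q\circ X=0$ for some non-zero polynomial $Q$ of degree at most two. Fix such a $Q$, let $A$ be its Hessian, and put $h=-Q_{e_0}\circ X$. Differentiating $Q\circ X=0$ twice gives
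$$h\,\psi_{vv}=A(X_v,X_v). \tag{2}$$
The function $h$ has no zero. At a zero, $\nabla Q$ would vanish and $A$ would vanish on the tangent hyperplane, so $Q$ would be a product of two affine functions. But two hyperplanes cannot cover a strictly convex graph. We choose the sign of $Q$ so that $h>0$. By (2), $A$ is then positive definite on a hyperplane, which leaves four cases.

**Definition 2** *A quadric potential is an **ellipsoid** if $A$ is positive definite and a **hyperboloid** if $A$ is indefinite. Otherwise $A$ is positive semidefinite with a one-dimensional kernel. The potential is then an **upright paraboloid** if the kernel is vertical and a **tilted paraboloid** if it is not.*

We put $H=h^2$ and equip $\Omega$ with the Riemannian metric
$$|\xi|_w^2=g_w(\xi,\xi)/h(w).$$
Its distance function is denoted by $\rho$. For $\psi=-\sqrt{1-\|w\|^2}$ this is the Beltrami–Klein model of hyperbolic space.

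**Lemma 3** *For a quadric potential, $H(w)|v|_w$ is constant along every line with direction $v$. Moreover, $H$ is a polynomial of degree at most two with the following properties.*

1. *For an upright paraboloid, $H$ is constant and $\psi$ is quadratic.*
2. *For an ellipsoid, $H$ is strictly concave.*
3. *For a tilted paraboloid, $H$ is concave, and some $v$ has $H_{vv}=0$ and $H_v\neq0$ on $\Omega$.*
4. *For a hyperboloid, some $v$ has $H_{vv}>0$.*

*Proof.* We have $h_v=-A(e_0,X_v)$ and $h_{vv}=-A(e_0,e_0)\psi_{vv}$. Differentiating (2) along $v$ gives $h\psi_{vvv}+3h_v\psi_{vv}=0$. Hence $h^3\psi_{vv}=H^2|v|_w^2$ is constant along the line. Using (2) again,
$$H_{vv}=2\big(A(e_0,X_v)^2-A(e_0,e_0)A(X_v,X_v)\big).$$
This is $-2$ times a Gram determinant, which is unchanged when $X_v$ is replaced by $(v,0)$. So $H$ has a constant Hessian, and the concavity claims follow.

If $A$ is indefinite, it is indefinite on some plane spanned by $e_0$ and an $X_v$. This gives (4). If $e_0\in\ker A$, then $h$ is constant, and by (2) so is $g$. This gives (1). Finally, suppose $(v,z)\in\ker A$ with $v\ne0$, and write $X_v=(v,z)+\lambda e_0$. Then $H_{vv}=0$ and $\lambda^2A(e_0,e_0)=A(X_v,X_v)>0$. Hence $h_v=-\lambda A(e_0,e_0)\neq0$. □

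## 3 Partial Averaging on Quadrics

In this section $\psi$ is a quadric potential. As in Kamp et al. [2014a], we charge loss differences to decreases in the distance between the two protocols. The main difficulty is that their bias–variance identity for a synchronization is no longer available.

### 3.1 The Effect of Updates

For $v\ne0$ define, up to an additive constant,
$$F^v(w)=\int^{\psi_v(w)}A\big((v,z),(v,z)\big)^{-1/2}\,dz .$$
By (2), this is a strictly increasing function of $\psi_v(w)$, and
$$dF^v(w)\,\xi=\frac{g_w(v,\xi)}{\sqrt{h(w)g_w(v,v)}}=|\xi|_w\cos\angle_w(v,\xi), \tag{3}$$
where the angle is measured in $g_w$. Thus $F^v$ is 1-Lipschitz for $\rho$ and grows at unit rate along lines with direction $v$. In particular, straight segments are shortest paths.

**Lemma 4** *Every projection $P_\Gamma$ on a closed convex set is nonexpansive for $\rho$. Moreover, there is $\gamma>0$ such that, for all examples and all $p,q\in K$,*
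$$\rho(\varphi(p),\varphi(q))^2\le\rho(p,q)^2-\gamma^2\big(f(p)-f(q)\big)^2 .$$

*Proof.* Let $p',q'$ be the projections of $p,q$, and suppose $v=q'-p'\neq0$. By (1), $\psi_v(p)\le\psi_v(p')$ and $\psi_v(q')\le\psi_v(q)$. Hence
$$\rho(p',q')=F^v(q')-F^v(p')\le F^v(q)-F^v(p)\le\rho(p,q).$$

For the second claim, choose $\gamma$ with $|\xi|_w\ge\gamma\|\xi\|$ on $K$. Let $P$ project on a hyperplane with normal $x$. For $w\in K$ and a vector $\xi$, put $v=DP(w)\xi$, and let $\xi_0$ be the $g_w$-orthogonal projection of $\xi$ on $x^\perp$. If $v\ne0$, then $F^v\circ P=F^v$ by (P1), so
$$|v|_{P(w)}=dF^v(w)\xi=dF^v(w)\xi_0\le|\xi_0|_w .$$
Since $|\xi-\xi_0|_w\ge\gamma|\langle x,\xi\rangle|$, we obtain in all cases
$$|DP(w)\xi|_{P(w)}^2+\gamma^2\langle x,\xi\rangle^2\le|\xi|_w^2 .$$

The segment $\pi$ from $p$ to $q$ splits into at most three pieces. On each of them, either $\varphi$ is such a hyperplane projection, or $\varphi$ is the identity and $f=0$. By Minkowski's inequality,
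$$\rho(p,q)=\int|\pi'|\ge\int\sqrt{|(\varphi\circ\pi)'|^2+\gamma^2((f\circ\pi)')^2}\ge\sqrt{\rho(\varphi(p),\varphi(q))^2+\gamma^2(f(p)-f(q))^2}.\quad\square$$

### 3.2 The Effect of Averaging

Lemma 4 holds for all four types of quadric. They differ in how the arithmetic mean interacts with the metric.

**Lemma 5** *If $\psi$ is not a hyperboloid, then $(w,\xi)\mapsto H(w)|\xi|_w^2$ is jointly convex.*

*Proof.* For an upright paraboloid, the function is a fixed positive definite form in $\xi$. Otherwise $A(e_0,e_0)>0$, and
$$A(e_0,e_0)\,H|\xi|_w^2=-h\,h_{\xi\xi}=\frac{H_\xi^2}{4H}-\frac{H_{\xi\xi}}2 .$$
For $H=1-\|w\|^2$, the right side equals
$$\xi^\top(\mathrm{Id}-ww^\top)^{-1}\xi=\sup_{x\in\mathbb R^n}\big(2\langle x,\xi\rangle-\|x\|^2+\langle x,w\rangle^2\big),$$
which is a supremum of convex functions. Every strictly concave quadratic that is positive somewhere reduces to this case by scaling and an affine change of coordinates. If $H$ is only concave, apply the result to $H-\eta\|w\|^2$ on a compact convex subset of $\Omega$ and let $\eta\downarrow0$. □

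So averaging weights the error of learner $l$ by $H(w_l)$. The next lemma bounds what the input can gain by controlling these weights. Put $\omega=\Delta$ for ellipsoids and upright paraboloids, and $\omega=\sqrt\Delta$ for tilted paraboloids.

**Lemma 6** *Suppose that $\psi$ is not a hyperboloid, that $\Delta\le1$, and that both protocols stay in $K$. Let $s,\bar d$ be their mean models at the start of a possibly incomplete period, and let $s',\bar d'$ be those at its end. Let $E$ be the sum of $\operatorname{avg}(f_{t,l}(d_{t,l})-f_{t,l}(s_{t,l}))^2$ over the period. Then*
$$\rho(s',\bar d')^2+cE\le\rho(s,\bar d)^2+C\omega .$$

*Proof.* At the start of the period, all static models equal $s$, and the dynamic models satisfy $\operatorname{avg}\|d_l-\bar d\|^2\le C\Delta$. We join them by curves and follow these curves through the period.

Let $\nu=\rho(s,\bar d)$. Choose an increasing bijection $\lambda$ of $[0,1]$ such that $\pi(u)=s+\lambda(u)(\bar d-s)$ has constant speed $\nu$, taking $\lambda(u)=u$ if $\nu=0$. The norms $|\cdot|_w$ are uniformly equivalent on $K$, so $\lambda'\le C$. Put
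$$\pi_l^0(u)=s+\lambda(u)(d_l-s),$$
and let $\nu_l(u)$ be the speed of this curve.

For each $u$, the pairs $(\pi_l^0,\dot\pi_l^0)$ lie in a fixed compact convex set. Their mean is $(\pi,\dot\pi)$, and their mean squared deviation is at most $C\Delta$. On that set, $|\xi|_w$ is Lipschitz and $|\xi|_w^2$ has bounded second derivatives. The linear terms in Taylor's formula average to zero, so
$$\operatorname{avg}(\nu_l-\nu)^2\le C\Delta,\qquad\operatorname{avg}(\nu_l^2-\nu^2)\le C\Delta. \tag{4}$$

Number the rounds of the period by $j=1,\dots,b$, adding idle rounds if necessary. Put $\pi_l^j=P_K\circ\varphi_{j,l}\circ\pi_l^{j-1}$. These are Lipschitz curves in $K$. Their endpoints follow the two protocols, because the protocols stay in $K$. Applying Lemma 4 to difference quotients gives, for almost every $u$,
$$|\dot\pi_l^b|^2\le\nu_l^2-\gamma^2L_l,\qquad L_l=\sum_{j=1}^b\Big(\frac{d}{du}f_{j,l}(\pi_l^{j-1})\Big)^2 .$$

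The curve $m=\operatorname{avg}\pi_l^b$ joins $s'$ to $\bar d'$. Write
$$H_l=H(\pi_l^b),\quad H_0=H(m),\quad J=H_0-\operatorname{avg}H_l,\quad V=\operatorname{avg}(H_l-H_0)^2 .$$
Concavity of $H$ gives $J\ge0$. Lemma 5 gives $H_0|\dot m|^2\le\operatorname{avg}H_l|\dot\pi_l^b|^2$, and therefore
$$H_0(|\dot m|^2-\nu^2)+\gamma^2\operatorname{avg}H_lL_l\le\operatorname{avg}H_l(\nu_l^2-\nu^2)-J\nu^2 .$$
The first term on the right equals
$$H_0\operatorname{avg}(\nu_l^2-\nu^2)+\operatorname{avg}(H_l-H_0)(\nu_l-\nu)^2+2\nu\operatorname{avg}(H_l-H_0)(\nu_l-\nu).$$
By (4) and Cauchy–Schwarz, the whole right side is thus at most
$$C\Delta+C\nu\sqrt{V\Delta}-J\nu^2. \tag{5}$$

Since $\nu$ and $V$ are bounded, (5) is always at most $C\sqrt\Delta$. For an upright paraboloid we have $V=0$. For an ellipsoid, $H$ is Lipschitz on $K$ and strongly concave, so
$$V\le C\operatorname{avg}\|\pi_l^b-m\|^2\le CJ .$$
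Maximizing over $\nu\sqrt J$ then bounds (5) by $C\Delta$.

In every case we obtain $|\dot m|^2+c\operatorname{avg}L_l\le\nu^2+C\omega$, because $H$ lies between positive constants on $K$. It remains to integrate over $u$. By Cauchy–Schwarz, $\int|\dot m|^2\ge\rho(s',\bar d')^2$ and $\int\operatorname{avg}L_l\ge E$. □

**Theorem 7** *Let $\Delta\le1$. Then $\mathcal R_K(\Delta)$ is at most $C\Delta$ for ellipsoids and upright paraboloids, at most $C\sqrt\Delta$ for tilted paraboloids, and at most $C$ for hyperboloids.*

*Proof.* The protocols have equal losses in the first period and equal means at its end. At most $T/b$ further periods follow. Summing Lemma 6 over them gives $cTR\le C\omega T/b$. For a hyperboloid, summing Lemma 4 over one period gives $E\le\operatorname{diam}_\rho(K)^2/\gamma^2$, so $TR\le CT/b$. □

For lazy operators, staying in $K$ can be enforced by following each update with $P_K$, as in Herbster and Warmuth [2001]. The proof covers this variant unchanged. For $\psi=-\sqrt{1-\|w\|^2}$ and $K=\{\|w\|\le r\}$, the constants depend only on $r<1$ and not on the dimension.

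## 4 Worst-Case Inputs

We now prove matching lower bounds. All of them hold for every lazy operator.

The bound $\mathcal R_K(\Delta)\ge c\Delta$ for small $\Delta$ is immediate. Take $k=2$, $b=1$, $T=2$, an initial model $p\in U$, and a unit vector $v$. Move one learner to $p+\varepsilon v$, where $\varepsilon=c\sqrt\Delta$, while the other idles. Only the static protocol averages. The example $x=v$, $y=\langle p,v\rangle$ then produces loss differences of size $\varepsilon/2$.

For the other bounds we must steer both protocols with the same examples. We call a finite composition of hyperplane projections a **word**. We repeatedly use the familiar fact that many projections at small angles turn a vector almost without shortening it (see, e.g., Paszkiewicz [2012]).

### 4.1 Tilted Paraboloids

**Lemma 8** *Let $\psi$ be a quadric potential, and let $U'\subseteq U$ be an open neighborhood of a point $o$. Suppose that $p,q,p',q'$ are sufficiently close to $o$ and that $\rho(p,q)=\rho(p',q')$. Then there are words that take $(p,q)$ arbitrarily close to $(p',q')$ with all intermediate images in $U'$.*

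*Proof.* By continuity of words, this kind of reachability is transitive. Let $\nu=\rho(p,q)$. If $\nu=0$, one move suffices, so assume $\nu>0$. All points constructed below lie in $U'$ when the four given points are close enough to $o$.

First let $p'=p$. Let $v$ make a small Euclidean angle $\theta$ with $q-p$. Integrating (3) along the segment gives
$$(1-C\theta^2)\nu\le F^v(q)-F^v(p)\le\nu .$$
Hence the ray from $p$ in direction $v$ contains a point $\tilde q$ with $F^v(\tilde q)=F^v(q)$, and $\rho(p,\tilde q)$ satisfies the same bounds. Since $\psi_v(\tilde q)=\psi_v(q)$, the hyperplane of the move from $q$ to $\tilde q$ is parallel to $v$. It therefore contains $p$, and the move fixes $p$. Using $m$ such steps with $\theta=O(1/m)$, we reach the ray through $q'$ and lose a fraction $O(1/m)$ of the distance. So a pair can be pivoted about either of its points.

Next let $0<\rho(p,p')\le\nu$. The $\rho$-sphere of radius $\nu$ about $p$ is connected. At its two points on the line through $p$ and $p'$, the function $\rho(p',\cdot)$ takes the values $\nu\pm\rho(p,p')$. So some $q_1$ on the sphere has $\rho(p',q_1)=\nu$. Three pivots give
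$$(p,q)\to(p,q_1)\to(p',q_1)\to(p',q').$$
In general, divide the segment from $p$ to $p'$ into pieces of length at most $\nu$. □

**Theorem 9** *For a tilted paraboloid, $\mathcal R_K(\Delta)\ge c\sqrt\Delta$ for all sufficiently small $\Delta$, already with two learners.*

*Proof.* Fix $o\in U$ and a neighborhood $U'$ of $o$ whose closure lies in $U$. Take the line through $o$ with the direction $v$ of Lemma 3(3). On this line, $\tau=H/H(o)$ is an affine coordinate, and we identify points with their coordinates. By Lemma 3, $\rho(\tau,\tau')$ is proportional to $|\log(\tau/\tau')|$.

By Lemma 8, a sufficiently long period can therefore multiply the static and the dynamic model of a learner by a common factor, up to an arbitrarily small error. Different learners can use different factors. We first describe a run in which these multiplications are exact.

Fix $\alpha>0$ so small that Lemma 8 applies on $[(1-\alpha)^3,(1-\alpha)^{-3}]$. Choose $\varepsilon=c\sqrt\Delta$ such that the points $1\pm\varepsilon$ strictly satisfy the local condition with reference point $1$. For small $\Delta$, we have $\varepsilon<\alpha$, and the configuration $(1-\alpha,1+\alpha)$ has variance greater than $\Delta$.

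Suppose that the dynamic models and the reference point equal $1$, and that the static models equal $s\in[1,1+\alpha]$. Initially this holds with $s=1$. Consider the following two periods.

1. Apply the factors $1+\varepsilon$ and $1-\varepsilon$. The dynamic protocol does not synchronize and keeps $(1+\varepsilon,1-\varepsilon)$. The static protocol averages back to $(s,s)$.
2. Apply the factors $\frac{1-\alpha}{1+\varepsilon}$ and $\frac{1+\alpha}{1-\varepsilon}$. Both protocols average. The dynamic models and the reference point return to $1$, whereas the static models become
$$\frac s2\Big(\frac{1-\alpha}{1+\varepsilon}+\frac{1+\alpha}{1-\varepsilon}\Big)=s\,\frac{1+\alpha\varepsilon}{1-\varepsilon^2}.$$

Repeat this until $s\ge1+\alpha/2$, which takes $N\le\lceil1/(2\varepsilon)\rceil$ repetitions. Then give both learners the example with $x=v/\|v\|$ whose hyperplane passes through $o$. Its squared loss difference is at least a constant.

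Now replace the finitely many multiplications by words from Lemma 8, padded with idle rounds to a common length $b$. Projections do not increase errors in $\rho$, and averaging increases them by at most a constant factor. All synchronization decisions above follow from strict inequalities. Hence, for sufficiently accurate words, the actual run makes the same decisions, stays in $K$, and ends with squared loss difference at least $c$. This gives $bR\ge c/(2N+1)\ge c\sqrt\Delta$. □

### 4.2 Hyperboloids and Non-Quadric Potentials

For the remaining potentials, errors can be multiplied by a factor that does not depend on $\Delta$. Write $\|\xi\|_w^2=g_w(\xi,\xi)$. A word **leads** from $w$ to $w'$ if it maps $w$ to $w'$ and all images along the way lie in $U$. Let $G(w,w')$ be the supremum, over such words $\Phi$, of the operator norm of $D\Phi(w)$ from $\|\cdot\|_w$ to $\|\cdot\|_{w'}$.

By (P3), hyperplanes through $w$ act on tangent vectors at $w$ as orthogonal projections. Since $n\ge2$, they can turn a vector into any direction while retaining any prescribed fraction less than one of its length. Consequently, $G(w,w')$ can be approached with any prescribed initial and final directions, and
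$$G(w,w'')\ge G(w,w')\,G(w',w''). \tag{6}$$

For any $w,w'\in U$ there is a $v\neq0$ with $\psi_v(w)=\psi_v(w')$. For every such $v$, the move $P$ from $w$ to $w'$ preserves $\psi_v$. Differentiating this identity gives $g_{w'}(v,DP(w)v)=g_w(v,v)$, so by Cauchy–Schwarz,
$$G(w,w')\ge\|v\|_w/\|v\|_{w'}. \tag{7}$$

On a quadric, no single word expands the metric $\rho$. On a hyperboloid, the mean of two words can.

**Lemma 10** *Let $\psi$ be a hyperboloid and $p\in U$. There are words $\Phi_1,\Phi_2$, leading from $p$ to distinct points, such that $\Phi=(\Phi_1+\Phi_2)/2$ fixes $p$ and $D\Phi(p)$ has an eigenvalue $\mu>1$.*

*Proof.* Take $v$ with $H_{vv}>0$, so short that $w_{1,2}=p\pm v$ lie in $U$. By (2) and (7), $G(p,w_l)^2\ge h(w_l)/h(p)$. This means that words from $p$ to $w_l$ can almost preserve the norm $|\cdot|$. So for every $\eta\in(0,1)$ there are words with $D\Phi_l(p)v=\mu_lv$ and
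$$\mu_l\ge(1-\eta)\frac{|v|_p}{|v|_{w_l}}=(1-\eta)\frac{H(w_l)}{H(p)},$$
where the equality uses Lemma 3. Since $H(w_1)+H(w_2)>2H(p)$, we have $\mu=(\mu_1+\mu_2)/2>1$ for small $\eta$. □

For potentials that are not quadric, one word suffices. The last step of the next proof adapts the classical argument for the Maschke–Pick–Berwald characterization of quadrics (see Nomizu and Sasaki [1994]).

**Lemma 11** *Suppose that $\psi$ is not a quadric potential, and let $p\in U$. There is a word $\Phi$ leading from $p$ to $p$ such that $D\Phi(p)$ has an eigenvalue $\mu>1$.*

*Proof.* Since directions can be prescribed, it suffices to show $G(p,p)>1$. We assume $G(p,p)\le1$ and construct a quadric.

By (7), $G$ is positive and $G(p,w')G(w',p)\ge1$. By (6), $G(p,w)G(w,w')G(w',p)\le1$. Hence $G$ is finite, and $G(p,w)G(w,w')\le G(p,w')$. Put $a(w)=G(p,w)^2$. Applying (7), and then exchanging $w$ and $w'$, gives
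$$a(w)g_w(v,v)=a(w')g_{w'}(v,v)\quad\text{whenever }\psi_v(w)=\psi_v(w').$$
Define a quadratic form on the hyperplane $E_w=\{X_v(w):v\in\mathbb R^n\}$ by $q_w(X_v)=a(w)g_w(v,v)$. The identity says that any two of these forms agree on the intersection of their hyperplanes.

We extend them to one form on $\mathbb R^{n+1}$. The set $\nabla\psi(U)$ is open, so we can pick three points with non-collinear gradients. In a suitable basis, their hyperplanes are three coordinate hyperplanes. Every quadratic monomial omits one of the three coordinates. We take its coefficient from the corresponding form; if there are several choices, they agree. This defines a form $A$ that extends all three.

Suppose $\nabla\psi(w)$ lies on none of the lines through two of the chosen gradients. Then $q_w-A$ vanishes on three distinct hyperplanes of $E_w$, so it is zero. For any remaining $w$, repeat this argument with three suitably placed points already treated. Thus, on $U$,
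$$a\,\psi_{uv}=A(X_u,X_v). \tag{8}$$
In particular, $a$ is smooth and $A\neq0$.

Put $\beta=A(e_0,X)$. Differentiate (8) along $\xi$ and subtract the same identity with $\xi$ and $u$ exchanged. The result is
$$(a+\beta)_\xi\,\psi_{uv}=(a+\beta)_u\,\psi_{\xi v}.$$
Choosing $u=v\ne0$ to be $g_w$-orthogonal to $\xi$ shows that $a+\beta$ is constant. Now consider the covector $N=a\,(\nabla\psi,-1)-A(X,\cdot)$. Its derivatives satisfy
$$N_\xi(X_v)=a\psi_{\xi v}-A(X_\xi,X_v)=0,\qquad N_\xi(e_0)=-(a+\beta)_\xi=0,$$
so $N$ is constant. The function $\frac12A(X,X)+N(X)$ then has derivative $A(X,X_v)+N(X_v)=0$ in every direction $v$. It is constant on $U$, and by analyticity on $\Omega$. So $\psi$ is a quadric potential, a contradiction. □

We now turn these expansions into regret. The dynamic protocol in fact incurs the larger loss.

**Theorem 12** *Let $\psi$ be a hyperboloid or not a quadric potential. In the first case, let $k=2$ and let $b$ be a suitable constant. In the second case, let $k\ge2$ and $b\ge1$ be arbitrary. For every $0<\Delta\le c$ there is an input on which static averaging and every lazy operator stay in $K$ and*
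$$\frac1T\sum_{t=1}^T\operatorname{avg}\big(f_{t,l}(d_{t,l})-f_{t,l}(s_{t,l})\big)\ge c\qquad\text{for all }T\ge C\big(b+\log(k/\Delta)\big).$$
*In particular, $R\ge c^2$ for these $T$.*

*Proof.* Take $p\in U$ as the initial model. We use blocks of examples that take a consensus near $p$ to a consensus, in the same way under both protocols.

In the non-quadric case, giving all learners the word of Lemma 11 is such a block. In the hyperboloid case, give learner $l$ the word $\Phi_l$ of Lemma 10 during one period. From any consensus in a fixed neighborhood of $p$, this produces variance bounded away from zero, so both protocols average when $\Delta$ is small. In this case we also pad all other blocks with idle rounds to whole periods.

In both cases we obtain a block whose smooth map $\Phi$ satisfies $\Phi(p)=p$ and $D\Phi(p)e_1=\mu e_1$, where $\mu>1$ and $\|e_1\|_p=1$. Extend $e_1$ to a $g_p$-orthonormal basis, and use coordinates $z$ in this basis with origin $p$.

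*Two blocks with positive excess loss.* Choose $m$ with $M=\mu^m\ge6$. Let $L(z)$ be the total loss per learner of the block $\Phi^m$ started from the consensus $z$. This is a sum of absolute values of smooth functions, so its one-sided derivatives at $0$ satisfy $L'(0;e_1)+L'(0;-e_1)\ge0$. Choose the sign of $e_1$ so that $L'(0;e_1)\ge0$.

Let $\Phi_-$ be the block in which all learners project on $\{z_1+z_2=0\}$ and then on $\{z_2=0\},\dots,\{z_n=0\}$. It fixes $0$ with zero loss, and $D\Phi_-(0)z=\frac12(z_1-z_2)e_1$. Put $\Phi_+=\Phi_-\circ\Phi^m$. The derivatives of $\Phi_-$ and $\Phi_+$ at $0$ both have range $\mathbb Re_1$, and they multiply $e_1$ by $1/2$ and $M/2$, respectively. Because of the first example in $\Phi_-$, their losses satisfy $L_\pm'(0;e_1)>0$.

Choose first $\eta>0$ and then $r>0$ small, and let
$$Z=\{z:0<z_1\le r,\ \|z-z_1e_1\|_p\le\eta z_1\}.$$
By Taylor's formula, the following hold for $z\in Z$:

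- Both blocks stay in $K$, and their images satisfy the second inequality defining $Z$.
- $\Phi_+$ multiplies $z_1$ by a factor in $[2,M]$, and $\Phi_-$ by a factor in $[1/4,1]$.
- $L_\pm(z)-L_\pm(0)\ge cz_1$.

*Sustaining the gap.* Suppose the static consensus is $0$ and the dynamic consensus is $z\in Z$. Play $\Phi_+$ if $z_1\le r/M$, and $\Phi_-$ otherwise. After every block, the static consensus is again $0$ and the dynamic one lies in $Z$. After $O(1+\log(r/z_1))$ blocks, the first coordinate stays above $r/(4M)$. From then on, each block has bounded length and contributes excess loss at least $c$. An unfinished block changes the total by at most $C$.

*Creating the gap.* Put $\varepsilon=c_0\sqrt\Delta/k^2$ and $\alpha=\varepsilon/k^2$, where $c_0$ is a small constant. Then $\varepsilon^2\le c_0\alpha$. All examples not mentioned below are idle, and all estimates follow from (P3).

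In the first period, give learner 1 the hyperplane $\{z_1=-\varepsilon\}$. No local condition is violated, so only the static protocol averages. It reaches $-(\varepsilon/k)e_1+O(\varepsilon^2)$.

In the second period, give $\{z_1=0\}$ to every learner except learner 2. By (P1), all dynamic models are now exactly $0$. The static protocol averages to $-\alpha e_1+O(\varepsilon^2)$.

Finally, give all learners the following three examples.

| Example | Static consensus | Dynamic consensus |
|---|---|---|
| $\{z_2=\alpha\}$ | $\alpha(e_2-e_1)+O(\varepsilon^2)$ | $\alpha e_2+O(\varepsilon^2)$ |
| the move from the static consensus to $0$ | $0$ | $\frac\alpha2(e_1+e_2)+O(\varepsilon^2)$ |
| $\{z_2=0\}$ | $0$ | $\frac\alpha2e_1+O(\varepsilon^2)$ |

The second row holds because the hyperplane of this move has $g_p$-normal $e_2-e_1+O(\varepsilon^2/\alpha)$. For small $c_0$, the final dynamic consensus lies in $Z$ and has $z_1\ge c\sqrt\Delta/k^4$. This phase takes $O(b)$ rounds, of which five are not idle, so it changes the total excess loss by at most $C$. The first claim follows, and the second follows from Jensen's inequality. □

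### 4.3 The Classification

Theorems 7, 9, and 12, together with the bound $\mathcal R_K(\Delta)\ge c\Delta$, give our main result. For its last case, note that the constant $c$ in Thm. 12 does not depend on $b$.

**Theorem 13** *Let $\psi$ be a potential as in Sec. 2.1, and let $K\subset\Omega$ be any compact convex set with non-empty interior. As $\Delta\downarrow0$,*
$$\mathcal R_K(\Delta)=\begin{cases}\Theta(\Delta)&\text{if $\psi$ is quadratic or an ellipsoid,}\\ \Theta(\sqrt\Delta)&\text{if $\psi$ is a tilted paraboloid,}\\ \Theta(1)&\text{if $\psi$ is a hyperboloid.}\end{cases}$$
*For every other potential, $\mathcal R_K(\Delta)=\infty$ for all $\Delta>0$.*

The KL-divergence on three or more outcomes falls into the last case. By the proof of Lemma 3, a quadric potential makes $\psi_{vv}^{-2/3}$ a polynomial along each line with direction $v$. For the negative entropy, take a line on which only two probabilities $u$ and $m-u$ vary. There $\psi_{vv}^{-2/3}$ is proportional to $(u(m-u))^{2/3}$, which is not a polynomial. The unnormalized KL-divergence and the Itakura–Saito divergence give $u^{2/3}$ and $u^{4/3}$, so they fall into the last case too.

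This failure also occurs when the learners sample independently from a common drifting distribution, as in the model of Kamp et al. [2014a]. In the non-quadric construction, the learners receive different examples in only two rounds. Let each learner be non-idle with probability $1/k$ in the first of these, and idle with probability $1/k$ in the second. Up to renaming the learners, the required pattern has probability $(1-1/k)^{2k-1}\ge1/8$. Hence $\mathbb E R\ge c^2/8$ for a sequence of distributions fixed in advance. On this event, the dynamic variance is exactly zero after the second period, so more accurate monitoring would not reveal the problem.

## 5 Conclusion

We classified Bregman divergences by how closely dynamic synchronization follows static averaging. The Euclidean rate extends to ellipsoids and to no other non-quadratic potential. Tilted paraboloids retain a square-root guarantee. For all remaining potentials, including the entropy, lowering the threshold does not drive the worst-case regret to zero.

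The result compares the two protocols on the same input. It does not exclude regret bounds against a reference sequence that are proved directly for the dynamic protocol. Three questions remain open. The batch size in Thm. 9 depends on $\Delta$, so the rate for tilted paraboloids at a fixed batch size may be better. Our lower bounds use drifting regression data, and stationary streams may behave differently. Finally, the separation between the quadrics is caused by the arithmetic mean, and other aggregation rules may order them differently.
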